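\documentclass[12pt, draftcls, onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{ex}{Example}
\newtheorem{ass}{Assumption}
\newcommand{\Tr}{\mathbf{Tr}}
\newcommand{\Ex}{\mathbf{E}}

\title{A Least-Squares Proof of Linear Optimality in Deterministic Teams with Signaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Gattami's theorem on
minimax quadratic teams whose members can signal to each other: when the value
of the game lies below a threshold set by the control weight, linear decisions
attain it, and a linear matrix inequality computes them. The proof consists of
one least-squares problem and one Gaussian expectation, and it allows
arbitrary decision functions. The original statement also admits a value
equal to the threshold. We show that it is false there in general, and prove
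that it remains true when the players act in sequence.
\end{abstract}

\section*{Notation}
\begin{tabular}{ll}
$\mathcal{C}$ & All maps $\mu(y)=(\mu_1(y_1),\dots,\mu_N(y_N))$ from
$\mathbb{R}^p$ to $\mathbb{R}^m$, where\\
& $\mu_i:\mathbb{R}^{p_i}\to\mathbb{R}^{m_i}$ is arbitrary (not necessarily measurable).\\
$\mathbb{K}$ & All matrices $\mathrm{diag}(K_1,\dots,K_N)$ with
$K_i\in\mathbb{R}^{m_i\times p_i}$.\\
$A_i$, $A_{ij}$ & Block row $i$ and block $(i,j)$ of $A$.\\
$\succeq$, $\succ$ & The semidefinite and definite orders on symmetric matrices.\\
$\Tr$, $\|\cdot\|_F$ & Trace and Frobenius norm.\\
$\Ex$ & Expectation.\\
$\mathcal{N}(0,X)$ & The centered Gaussian law with covariance $X\succeq0$, possibly singular.
\end{tabular}

\section{Introduction}

In a team problem, several players share one cost, but each must act on a
private measurement. Radner \cite{radner} proved that linear decisions are
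optimal when the cost is convex quadratic, the uncertainty is Gaussian, and
no decision enters a measurement. Witsenhausen \cite{witsenhausen} showed that
the last condition matters: a player who can signal to another may gain by
acting nonlinearly.

Worst-case criteria behave better. Rotkowitz \cite{rotkowitz} proved that
linear decisions are optimal in the deterministic version of Witsenhausen's
problem. Gattami, Bernhardsson and Rantzer \cite{gbr} proved the same for
static minimax teams of any size. Gattami \cite[Theorem 1]{signaling} then
allowed signaling, provided that the value $\gamma^\star$ of the game does not
exceed a threshold $\bar\gamma$. His proof changes variables, invokes the main
theorem of \cite{gbr} at each level $\gamma\in(\gamma^\star,\bar\gamma)$, and
takes a limit of the resulting gains. The passage from nonlinear to linear
decisions, which is the whole difficulty, is thus left to \cite{gbr}.

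The shortest argument we know for that passage, and the work closest to ours,
is the later one in \cite[Theorem 4]{constraints}. (We know the theorem of
\cite{gbr} through its restatement in \cite[Theorem 4]{multi}, and have not
consulted its original proof.) For a single quadratic inequality, the argument
runs as follows. One averages the inequality against $\mathcal{N}(0,X)$,
which presupposes measurable decisions. Radner's theorem supplies a gain
$K(X)$ for each covariance $X$. A minimax theorem is then needed to obtain one
gain that serves for all $X$.

We will use neither Radner's theorem nor a minimax or separation theorem, and
we take no limit of gains. Instead we solve the desired matrix inequality in
the least-squares sense, directly at $\gamma^\star$, and use the
\emph{residual} as the covariance. The normal equations then say that each
player's measurement is uncorrelated with that player's cost gradient. One
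expectation shows that the residual is zero.

Several ingredients are borrowed. The change of variables and the Schur
complement are from \cite{signaling}, and testing a worst-case inequality on a
Gaussian vector is from \cite{constraints}. Removing a cross term by Gaussian
independence is the idea behind Radner's theorem; see also
\cite[Theorem 1]{multi}. Least-squares residuals are familiar as certificates
from the nearest-point proof of Farkas' lemma. The simplification comes from
observing that a single minimization yields the gain, the covariance, and the
orthogonality between them.

\section{Main Results}

Theorem \ref{main} establishes both parts of \cite[Theorem 1]{signaling} for
$\gamma^\star<\bar\gamma$, with any number of players, any signaling pattern,
and no regularity of the decisions. Section \ref{sec:team} contains the entire
proof.

Part ($i$) is stated in \cite{signaling} for $\gamma^\star\le\bar\gamma$. The
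proof given there does not cover equality, since the interval
$(\gamma^\star,\bar\gamma)$ is then empty, and Examples \ref{ex1} and
\ref{ex2} show that the statement itself can fail. Theorem \ref{boundary}
recovers the case of equality for players who act in sequence, as they do in
finite-horizon control.

\section{Deterministic Teams with Signaling}
\label{sec:team}

The game of \cite{signaling} is
\begin{equation}
\label{game}
\begin{aligned}
\gamma^\star=\inf_{\mu\in\mathcal{C}}\ \sup_{v\in\mathbb{R}^p,\ 0\ne w\in\mathbb{R}^q}\
&\frac{L(w,u)}{\|w\|^2+\|v\|^2}\\
\text{subject to }\ & y=Du+Ew+v,\quad u=\mu(y),
\end{aligned}
\end{equation}
where
$$
L(w,u)=w^TQ_{ww}w+2w^TQ_{wu}u+u^TQ_{uu}u
$$
is positive semidefinite and $Q_{uu}\succ0$. As in \cite{signaling}, the
supremum runs over all solutions of the constraints, so nature may choose $y$
in place of $v$. Taking $\mu=0$ shows that $0\le\gamma^\star<\infty$.

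Put $x=(w,y)\in\mathbb{R}^n$, $n=q+p$, and $C=[\,0\ \ I\,]$, so that
$y_i=C_ix$. Define
$$
F(x,u)=\|w\|^2+\|y-Du-Ew\|^2,\qquad J_\gamma(x,u)=L(w,u)-\gamma F(x,u).
$$
The matrix of the quadratic form $J_\gamma$ is\footnote{We have corrected
three misprints in \cite{signaling}: the order of the blocks of $C$, the term
$I$ in $I+E^TE$, and the sign of $E^TD$ and its transpose.}
$$
\begin{bmatrix}Q_{xx}(\gamma)&Q_{xu}(\gamma)\\ Q_{ux}(\gamma)&Q_{uu}(\gamma)\end{bmatrix}
=
\begin{bmatrix}Q_{ww}&0&Q_{wu}\\0&0&0\\Q_{wu}^T&0&Q_{uu}\end{bmatrix}
-\gamma
\begin{bmatrix}I+E^TE&-E^T&E^TD\\-E&I&-D\\D^TE&-D^T&D^TD\end{bmatrix}.
$$
We say that $\mu$ \emph{achieves} $\gamma$ if its supremum in (\ref{game}) is
at most $\gamma$. This is equivalent to
$$
J_\gamma(x,\mu(Cx))\le0\quad\text{for all }x\in\mathbb{R}^n,
$$
where the points with $w=0$ are included by continuity in $w$ for fixed $y$.
In particular, a gain $K\in\mathbb{K}$ achieves $\gamma$ if and only if
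$$
M_\gamma(K):=Q_{xx}(\gamma)+Q_{xu}(\gamma)KC+C^TK^TQ_{ux}(\gamma)
+C^TK^TQ_{uu}(\gamma)KC\preceq0 .
$$

\begin{ass}
\label{ass}
With the convention $\inf\emptyset=\infty$,
$$
\gamma^\star<\bar\gamma:=\inf_{Du\ne0}\frac{u^TQ_{uu}u}{\|Du\|^2}.
$$
\end{ass}

\begin{thm}
\label{main}
Under Assumption \ref{ass}:
\begin{itemize}
\item[($i$)] Some linear decision $\mu(y)=Ky$, $K\in\mathbb{K}$, achieves
$\gamma^\star$.
\item[($ii$)] For each $\gamma\in[\gamma^\star,\bar\gamma)$, the linear matrix
inequality
\begin{equation}
\label{lmi}
\begin{bmatrix}
Q_{xx}(\gamma)+Q_{xu}(\gamma)KC+C^TK^TQ_{ux}(\gamma)&C^TK^T\\
KC&-Q_{uu}^{-1}(\gamma)
\end{bmatrix}\preceq0,\qquad K\in\mathbb{K},
\end{equation}
is feasible, and its solutions are exactly the gains that achieve $\gamma$.
\end{itemize}
\end{thm}

\begin{IEEEproof}
($i$) Write $J=J_{\gamma^\star}$ and $M=M_{\gamma^\star}$, and fix
$\gamma_0\in(\gamma^\star,\bar\gamma)$. Since
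$Q_{uu}(\gamma_0)=Q_{uu}-\gamma_0D^TD\succ0$ and $F\ge0$, there are $a,b>0$
such that
\begin{equation}
\label{growth}
J_\gamma(x,u)\ge a\|u\|^2-b\|x\|^2\qquad\text{for all $x$, $u$ and }\gamma\le\gamma_0 .
\end{equation}

\emph{Step 1: least squares.} Choose $K\in\mathbb{K}$ and $P\succeq0$ to
minimize
$$
\|M(K)+P\|_F^2 .
$$
The minimum exists: if $\|M(K)+P\|_F\le c$, then $M(K)\preceq cI$, so
(\ref{growth}) gives $a\|Ky\|^2\le(b+c)\|y\|^2$ for all $y$. This bounds $K$,
and hence $P$. At the minimizer, set
$$
X=M(K)+P,\qquad G=Q_{ux}(\gamma^\star)+Q_{uu}(\gamma^\star)KC .
$$
Differentiate the objective at $t=0$ along $P+tzz^T$ (with $t\ge0$,
$z\in\mathbb{R}^n$), along $(1+t)P$, and along $K+t\Delta$ (with
$\Delta\in\mathbb{K}$). We get $z^TXz\ge0$, $\Tr[XP]=0$, and
$\Tr[\Delta^TGXC^T]=0$, respectively. That is,
\begin{equation}
\label{normal}
X\succeq0,\qquad \Tr[XM(K)]=\|X\|_F^2,\qquad G_iXC_i^T=0\quad(i=1,\dots,N).
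\end{equation}
It remains to show that $X=0$, for then $M(K)=-P\preceq0$.

\emph{Step 2: one expectation.} Let $x\sim\mathcal{N}(0,X)$ and $y=Cx$. Let
$u$ be any square-integrable vector in which each $u_i$ is a Borel function of
$y_i$, and put $d=u-Ky$. Expanding around $Ky$,
$$
J(x,u)=x^TM(K)x+2\sum_{i=1}^Nd_i^TG_ix+d^TQ_{uu}(\gamma^\star)d .
$$
By (\ref{normal}), the jointly Gaussian vectors $G_ix$ and $y_i$ are
uncorrelated, hence independent. Since $d_i$ is a function of $y_i$ and
$\Ex\,G_ix=0$, the middle sum has mean zero. The last term is nonnegative.
Therefore
\begin{equation}
\label{lower}
\Ex\,J(x,u)\ge\Tr[XM(K)]=\|X\|_F^2 .
\end{equation}

\emph{Step 3: insert a nearly optimal decision.} For
$0<\varepsilon<\gamma_0-\gamma^\star$, let $\mu\in\mathcal{C}$ achieve
$\gamma^\star+\varepsilon$. Round each coordinate of $x$ down to a multiple of
$\varepsilon$, call the result $\hat x$, and set $u=\mu(C\hat x)$. Since $C_i$
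selects coordinates, $u_i$ is a step function of $y_i$, so it is Borel even if
$\mu_i$ is not. Moreover $J_{\gamma^\star+\varepsilon}(\hat x,u)\le0$, so
(\ref{growth}) gives $\|u\|^2\le(b/a)\|\hat x\|^2$, and Step 2 applies. Using
this bound, $\|x-\hat x\|\le\varepsilon\sqrt n$, and the fact that $J$ and $F$
are quadratic forms, we obtain
$$
J(x,u)\le J(x,u)-J(\hat x,u)+\varepsilon F(\hat x,u)
\le\kappa\varepsilon\,(1+\|x\|^2),
$$
with $\kappa$ independent of $x$ and $\varepsilon$. By (\ref{lower}),
$\|X\|_F^2\le\kappa\varepsilon(1+\Tr[X])$. Letting $\varepsilon\to0$ gives
$X=0$.

($ii$) For these $\gamma$ we have $Q_{uu}(\gamma)\succ0$, so a Schur
complement shows that (\ref{lmi}) is equivalent to $M_\gamma(K)\preceq0$. The
gain from ($i$) is a solution.
\end{IEEEproof}

The optimal loop is well posed. Indeed, if $y=DKy$, then $w=0$ and $u=Ky$ give
$F=0$. This forces $L=0$, hence $u=0$ and $y=0$. So $I-DK$ is invertible.

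\section{Linear Quadratic Control and the Boundary Case}

Call the team \emph{sequential} if $D_{ij}=0$ for $j\ge i$. The finite-horizon
control problems of \cite[Section IV]{signaling} lead to such teams: count each
controller at each time as a player, and order the players by time. For
sequential teams the proof above also works at the threshold.

\begin{thm}
\label{boundary}
If the team is sequential and $\gamma^\star=\bar\gamma$, then some
$K\in\mathbb{K}$ achieves $\gamma^\star$.
\end{thm}

\begin{IEEEproof}
Here $\gamma^\star>0$ and $Q_{uu}(\gamma^\star)\succeq0$, which suffices for
Step 2. Inequality (\ref{growth}) was used only to bound $K$ in Step 1 and $u$
in Step 3. We derive both bounds directly.

For Step 1, let $M(K)\preceq cI$ and put $S=DK+K^TD^T$. Restricting to $w=0$
gives
\begin{equation}
\label{restricted}
K^TQ_{uu}K\preceq cI+\gamma^\star(I-DK)^T(I-DK).
\end{equation}
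Since $Q_{uu}\succeq\gamma^\star D^TD$, it follows that
$\gamma^\star S\preceq(c+\gamma^\star)I$. The matrix $DK$ is strictly lower
triangular, so $\Tr[S]=0$, and the eigenvalues of $S$ are bounded below as
well as above. Thus $DK$, the lower triangular part of $S$, is bounded. Now
(\ref{restricted}) bounds $K$.

For Step 3, take $\gamma_0=\gamma^\star+1$, and let $\lambda>0$ be the least
eigenvalue of $Q_{uu}$. If $\mu$ achieves $\gamma_0$, then $w=0$ gives
$$
\lambda\|\mu(y)\|^2\le\gamma_0\|v\|^2\qquad\text{whenever }y=D\mu(y)+v .
$$
For each $v$, forward substitution gives a solution $y$. With $v=0$ we find
$\mu(y)=0$ and $y=0$, so $\mu(0)=0$. If $v$ vanishes outside block $i$, it
follows that $y_j=0$ for $j<i$ and $y_i=v_i$. Hence
$\lambda\|\mu_i(v_i)\|^2\le\gamma_0\|v_i\|^2$ for every $v_i$. Summing over
$i$ gives $\|\mu(C\hat x)\|^2\le(\gamma_0/\lambda)\|\hat x\|^2$, as required.
\end{IEEEproof}

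For general $D$, Assumption \ref{ass} cannot be relaxed to
$\gamma^\star\le\bar\gamma$.

\begin{ex}
\label{ex1}
Take two players with scalar measurements and decisions, and
$$
D=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad E=I,\qquad
L(w,u)=\|w\|^2+\|w+Du\|^2 .
$$
Then $Q_{uu}=D^TD=I$ and $\bar\gamma=1$. With $z=w+Du$, we have
$L=\|(w,z)\|^2$ and $F=\|(w,z-y)\|^2$. For $u=ty$ with $t>\sqrt2$, the loop is
well posed and $t\|y\|=\|z-w\|\le\sqrt{2L}$. So
$$
\sqrt F\ge\sqrt L-\|y\|\ge(1-\sqrt2/t)\sqrt L ,
$$
and letting $t\to\infty$ gives $\gamma^\star\le1$. On the other hand, for any
$\mu\in\mathcal{C}$ and any fixed $y\ne0$,
$$
L-F=2y^T(w+D\mu(y))-\|y\|^2
$$
is positive when $w$ is a large positive multiple of $y$. Thus
$\gamma^\star=\bar\gamma=1$, and no decision, linear or otherwise, achieves
this value.
\end{ex}

\begin{ex}
\label{ex2}
At the threshold, linear decisions need not even approach the value. Take one
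player with scalar $u$ and $w$, measurement $y=(s,r)=(u,w)+v$, and
$L=2w^2+u^2$. Then $\bar\gamma=1$ and
$$
L=\|(w,u,w)\|^2,\qquad F=\|(w,u-s,w-r)\|^2 .
$$
The decision $u=t\|y\|$, $t>1$, gives
$\sqrt F\ge\sqrt L-\|y\|\ge(1-1/t)\sqrt L$, so $\gamma^\star\le1$. Letting
$w\to\infty$ with $y$ fixed shows that $\gamma^\star=1$. For any gain $K$,
choose $y\ne0$ with $Ky=s$, and set $w=r$. Then
$L-\gamma F=(2-\gamma)r^2+s^2$, so $K$ achieves no $\gamma<2$. Unlike Example
\ref{ex1}, this example uses the fact that the formulation in \cite{signaling}
admits decisions whose loop equation has no solution for some $(w,v)$.
\end{ex}

\section{Conclusions}

Below the threshold $\bar\gamma$, optimality of linear decisions follows from
the normal equations of a least-squares problem and the independence of
uncorrelated jointly Gaussian vectors. At the threshold, the same argument
applies to sequential teams, while the unrestricted statement is false.

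\end{document}
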